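\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Minimax estimation of the partial derivatives of a density observed on an unknown sub-region of the $d$-torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Points are drawn from a smooth density on the $d$-torus, but only those falling in an unknown region are recorded. We determine the minimax $L^p$-rates, $1\le p\le\infty$, for estimating the partial derivatives of the renormalized density on that region. The density is bounded away from zero and lies in a Besov ball embedded in $C^1$, with continuous derivatives of the order to be estimated. The region is uniformly thick and its indicator is $\alpha$-H\"older in $L^1$, which for $\alpha=1$ means finite perimeter. Two new zones appear besides the classical regular and sparse ones. They are caused by holes too small to be seen, and their rates are powers of $n^2$ and $n^2/\log n$. Our upper and lower bounds agree up to constants, except at two critical values of $p$, where they differ by at most a factor $\log n$. The estimator is built from pairs of nearby observations and never estimates the boundary. Given the regularity constants of the region and bounds on the density, it adapts to the Besov parameters. For derivatives of order at least one, we prove that no estimator adapts to both the smoothness and $\alpha$.
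\end{abstract}

\begin{itemize}
\item \textbf{Keywords and Phrases:} density derivatives, unknown truncation, masked directional data, thresholding, Besov spaces, adaptivity.
\item \textbf{AMS Classification:} 62G07, 62G20, 62C20.
\end{itemize}

\section{Introduction and background}

Derivatives of a density locate its modes and ridges and drive the mean-shift algorithm (see, for example, \cite{FH,GPVW}). When the whole sample space is observed, their estimation is well understood. Wavelet thresholding is nearly minimax over Besov balls, with one rate in a regular zone and another in a sparse zone \citep{DJKP}. Needlets carry this theory to the sphere \citep{BKMP}, and \cite{DT} establish it for partial derivatives on the torus $\Td$.

Directional data are often incomplete. Parts of the sky are hidden by foregrounds and by many small sources, and some directions are out of reach of an instrument. \cite{DT} point out that the localization of needlets should allow estimation on sub-regions of the torus. This raises the question studied here: \emph{how well can the derivatives be estimated on the observed region when that region is not known?} The sample then has density $g=f\one_E$, where $f$ is smooth and the \emph{mask} $E$ is an infinite-dimensional nuisance parameter. The difficulty is not confined to the visible boundary. A cloud of tiny holes thins out the sample exactly as a dip in $f$ does, at least on average.

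Three lines of work come close. Densities on a given domain with complicated geometry are treated by \cite{BKO} and \cite{BK}, and extrapolation from a given truncation set by \cite{DKTZ}. Corrections at unknown endpoints or smooth boundaries are due to \cite{HP}, \cite{BS} and \cite{CJM}, among others. Finally, in parametric families, \cite{DGTZ} show that an arbitrary unknown truncation makes estimation impossible, while \cite{KTZ} and \cite{LMZ} obtain positive results for restricted classes of sets, including sets of bounded surface area. To our knowledge, minimax rates were not known for a nonparametric density under an unknown irregular truncation, even for the density itself.

This paper finds these rates for densities bounded away from zero, and for masks which are thick and have an indicator that is H\"older continuous in $L^1$. No assumption is made on the number of holes or on the shape of the boundary. As an illustration, let $f$ be H\"older of order $s>\max\{|m|,1\}$ and let $E$ be thick with bounded perimeter. Then the minimax $L^1(E)$-risk for $D^mf$ is of exact order
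\[
n^{-\frac{s-|m|}{2s+d}}+n^{-\frac{2(s-|m|)}{(d+2)s+d}} .
\]
For this loss, not knowing the mask costs nothing when $d\le2$. When $d\ge3$ it costs a power of $n$ exactly if $s>d/(d-2)$. Theorems \ref{thm:upper} and \ref{thm:lower} treat all $L^p$-losses, Besov balls and masks with fractal boundary. Theorem \ref{thm:adapt} shows that the regularity of the mask, which our estimator takes as an input, cannot be learned together with the smoothness.

The upper bound rests on the identity $g^2=fg$: \emph{at an observed point}, the sampling density equals $f$, whatever the mask. We therefore count the neighbours of each observation in a cell that may be far smaller than the spacing of the sample, and regress these counts on the positions. The use of rare close pairs comes from the estimation of quadratic functionals \citep{BR,BM}. We choose the cell size by the method of \cite{LMS}. We then threshold by a counting rule inspired by false discovery rate thresholding \citep{ABDJ}. The lower bounds hide a bump behind random holes. Random truncation sets appear in \cite{DGTZ}, and the second moment method is classical \citep{IS}. The failure of joint adaptation has an analogue under Huber contamination \citep{LG}.

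Section \ref{sec:prelim} describes the model and the local polynomial expansion that replaces the needlet expansion on a masked torus. Section \ref{sec:main} contains the estimator and the main results, and Section \ref{sec:ex} works out the case of finite perimeter. The proofs are in Section \ref{sec:proof}.

\section{Some preliminary results}\label{sec:prelim}

We take $\Td=\mathbb R^d/\mathbb Z^d$ and write $|E|$ for Lebesgue measure. Distances $\norm{x-y}$ and balls $B(x,t)$ refer to the maximum norm. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide constants that do not depend on $n$ or on the member of the class considered. Throughout, $n$ is sufficiently large, and $\ell^\infty$-norms replace sums when an exponent is infinite.

\subsection{Besov spaces}

Let $b$ be a needlet window: it is smooth, supported in $[1/2,2]$, and $\sum_{k\ge0}b^2(2^{-k}t)=1$ for $t\ge1$. Let $f_k$ be the $k$-th needlet layer of $f$, obtained by multiplying its Fourier coefficient at $\xi\in\mathbb Z^d$ by $b^2(2^{-k}|\xi|)$. For $s>0$ and $1\le r\le\infty$, the seminorm of $\mathcal B^s_{r,\infty}$ is
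\[
|f|_{s,r}=\sup_{k\ge0}2^{ks}\norm{f_k}_{L^r}.
\]
For a multi-index $m$ we put $\mu=|m|$ and $\sigma=s-d/r$, and we always assume
\begin{equation}\label{eq:smooth}
\sigma>\max\{\mu,1\}.
\end{equation}
Then $|f|_{s,r}<\infty$ implies $f\in C^{\mu}$. For $\mu\ge1$, \eqref{eq:smooth} is the condition of \cite{DT}, whose $s$ is our $s-\mu$. We also use the standard bound
\begin{equation}\label{eq:interp}
\norm{D^\gamma u}_{L^r}\le a\,h^{-|\gamma|}\ \text{ for all }|\gamma|\le\lfloor s\rfloor+1
\quad\Longrightarrow\quad |u|_{s,r}\lesssim a\,h^{-s},
\end{equation}
valid for $0<h\le1$. It also holds for the seminorm of $\mathcal B^s_{r,q}$, so all our results apply to every fine index $q$.

\subsection{Masks}

Fix $0<\alpha\le1$, $A>0$, $0<\kappa\le1/2$ and $M\ge2$. A \emph{mask} is a measurable set $E\subset\Td$ such that
\begin{align}
|E\cap B(x,t)|&\ge\kappa\,|B(x,t)| &&\text{for all }x\in E,\ 0<t\le1/2,\label{eq:M1}\\
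|E\,\triangle\,(E+y)|&\le A\norm{y}^\alpha &&\text{for all }y.\label{eq:M2}
\end{align}
Condition \eqref{eq:M1} is the standardness condition of support estimation \citep{CF}, and we call it thickness. For $\alpha=1$, \eqref{eq:M2} is a bound on the perimeter. Smaller values of $\alpha$ allow fractal boundaries.

Let $\F=\F(s,r,R,\alpha)$ be the set of pairs $(f,E)$ such that $E$ is a mask and $f:\Td\to\mathbb R$ satisfies
\[
|f|_{s,r}\le R,\qquad M^{-1}\le f\le M,\qquad |f(x)-f(y)|\le M\norm{x-y},\qquad\int_Ef=1 .
\]
We observe independent $X_1,\dots,X_n$ with density $g=f\one_E$. If data from a density $f_0$ are recorded only on $E$, then $f=f_0/\int_Ef_0$. The minimax risk is
\[
\mathcal R_{p,n}(\F)=\inf_T\sup_{(f,E)\in\F}\Ex\norm{T-D^mf}_{L^p(E)} .
\]
Up to constants, this loss is the $L^p$-error at a new observation. It extends all the way to the boundary of $E$.

\subsection{Local polynomials}

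Fix an integer $\ell$ with $s<\ell+1$. Polynomials have degree at most $\ell$. Dyadic cubes of generation $j\ge3$ are half-open and have side $2^{-j}$. For such a cube $Q$, let $Q'$ be its parent and $Q^*$ the concentric cube three times as wide, so that $Q^*\subset(Q')^*$. Let $Q_j(x)$ be the cube of generation $j$ containing $x$. Put $\norm{P}_Q=\sup_{Q^*}|P|$. By equivalence of norms,
\begin{equation}\label{eq:markov}
\sup\nolimits_{Q^*}|D^mP|\lesssim2^{j\mu}\norm{P}_Q .
\end{equation}

Call $Q$ \emph{heavy} if $\int_{Q^*}g\ge\kappa|Q|/(4M)$. In that case let $P_Q$ be the polynomial minimizing $\int_{Q^*}(f-P)^2g$. Fix a base generation $j_0$. Let $\Qs_{j_0}$ consist of the heavy cubes of generation $j_0$. For $j>j_0$, let $\Qs_j$ consist of the heavy cubes of generation $j$ with a heavy parent. The role of the needlet coefficients is played by
\[
\Delta_Q=P_Q\quad(Q\in\Qs_{j_0}),\qquad\Delta_Q=P_Q-P_{Q'}\quad(Q\in\Qs_j,\ j>j_0).
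\]

\begin{lemma}\label{lem:approx}
Let $(f,E)\in\F$.
\begin{enumerate}
\item[(i)] If $Q$ meets $E$, then $\int_{Q^*}g\ge\kappa|Q|/M$. If $Q$ is heavy, then $\norm{P_Q}_Q\le C$ and $\int_{Q^*}P^2g\ge c|Q|\norm{P}_Q^2$ for all polynomials $P$. Here $c,C>0$ depend only on $d,\ell,\kappa,M$.
\item[(ii)] For $j>j_0$, we have $\bigl(2^{-jd}\sum_{Q\in\Qs_j}\norm{\Delta_Q}_Q^r\bigr)^{1/r}\lesssim2^{-js}$.
\item[(iii)] For $x\in E$, we have $D^mf(x)=\sum_{j\ge j_0}D^m\Delta_{Q_j(x)}(x)$.
\end{enumerate}
\end{lemma}

\section{Thresholding via close pairs}\label{sec:main}

\subsection{The construction of the estimator}

Let $\nu=n/4$ and draw independent Poisson variables $N_1,N_2$ with mean $\nu$. If $N_1+N_2>n$, which has probability at most $e^{-cn}$, the estimator is zero. Otherwise let $\Pi$ consist of the first $N_1$ observations and $\Pi'$ of the next $N_2$. Off that rare event, $\Pi$ and $\Pi'$ coincide with two independent Poisson processes of intensity $\nu g$, and we treat them as such. Averaging over $N_1,N_2$ removes the randomization without increasing the risk.

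For integers $j$ and $0\le i\le jd$, define the precision
\begin{equation}\label{eq:t}
t_{j,i}=\max\biggl\{\Bigl(\frac{(i+1)2^{jd}}{n}\Bigr)^{\frac12},\ 2^{\frac{id}{2\alpha+d}}\Bigl(\frac{(i+1)2^{jd}}{n^2}\Bigr)^{\frac{\alpha}{2\alpha+d}}\biggr\}.
\end{equation}
We aim to reach this precision on all but a fraction $2^{-i}$ of the cubes of generation $j$. Let $\delta_{j,i}$ be the largest power of $2$ with $\delta_{j,i}^d\le(i+1)2^{jd}/(nt_{j,i})^2$. Writing $t=t_{j,i}$ and $\delta=\delta_{j,i}$, we get from \eqref{eq:t}
\begin{equation}\label{eq:delta}
n\delta^d\le1,\qquad\delta^\alpha\le2^{-i}t,\qquad n2^{-jd}t^2\ge i+1,\qquad n^22^{-jd}\delta^dt^2\approx i+1 .
\end{equation}
Let $J$ be the largest integer with $2^J\le n^{1/(d+2)}$. Let $j_0$ be the largest integer with $t_{j_0,j_0d}\le2^{-j_0(\ell+1)}$. Then $\log n\lesssim j_0\le J$.

Call $Q$ \emph{occupied} if $Q^*$ contains at least $\nu\kappa|Q|/(2M)$ points of $\Pi$. Define $\widehat\Qs_j$ like $\Qs_j$, with ``occupied'' in place of ``heavy''. Let $K$ be a threshold constant and put $\tau_{j,i}=Kt_{j,i}$. For $j_0\le j\le J$ and $Q\in\widehat\Qs_j$ we proceed in three steps.

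\paragraph{Regression of neighbour counts.}
Let $I_\delta(x)$ be the dyadic cell of side $\delta$ containing $x$. Set
\[
\widehat g_\delta(x)=\frac{\#(\Pi'\cap I_\delta(x))}{\nu\delta^d},\qquad
\widehat P_{Q,\delta}=\arg\min_P\sum_{X\in\Pi\cap Q^*}\bigl(\widehat g_\delta(X)-P(X)\bigr)^2,
\]
with $\widehat P_{Q,\delta}=0$ if the minimizer is not unique. With $\delta=\delta_{j,i}$, let $\widehat\Delta_Q^{(i)}=\widehat P_{Q,\delta}-\widehat P_{Q',\delta}$, omitting the second term if $j=j_0$. If $t_{j,i}>1$, put $\widehat\Delta^{(i)}_Q=0$ instead.

\paragraph{Choice of the cell size.}
Let $u_Q=\widehat\Delta_Q^{(i)}$, where $i$ is the smallest index such that
\[
\norm{\widehat\Delta_Q^{(i)}-\widehat\Delta_Q^{(i')}}_Q\le2\tau_{j,i'}\qquad\text{for all }i\le i'\le jd .
\]

\paragraph{Counting threshold.}
Define a nonincreasing function $V_j$ by
\[
V_j(x)=\begin{cases}2^{jd+1}&x<3\tau_{j,0},\\ 2^{jd+1-i}&3\tau_{j,i}\le x<3\tau_{j,i+1},\ 0\le i<jd,\\ 0&x\ge3\tau_{j,jd}.\end{cases}
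\]
Put $\widetilde\Delta_Q=u_Q$ if
\begin{equation}\label{eq:rule}
\#\bigl\{S\in\widehat\Qs_j:\norm{u_S}_S\ge\norm{u_Q}_Q\bigr\}>2V_j\bigl(\norm{u_Q}_Q/2\bigr),
\end{equation}
and $\widetilde\Delta_Q=0$ otherwise. Thus a coefficient survives if there are more coefficients of at least its size than the noise and the mask together could have produced. For $Q\notin\widehat\Qs_j$ put $\widetilde\Delta_Q=0$.

The estimator of $D^mf$ is
\begin{equation}\label{eq:est}
\widehat f^{(m)}(x)=\sum_{j=j_0}^JD^m\widetilde\Delta_{Q_j(x)}(x),
\end{equation}
truncated to $[-n,n]$.

\subsection{Some probabilistic results on the empirical coefficients}

The definition of $\widehat\Delta^{(i)}_Q$ makes sense for every cube. The first result says that few of these coefficients are inaccurate.

\begin{proposition}\label{prop:good}
There is $K_0=K_0(d,\ell,\alpha,A,\kappa,M)$ with the following property. For $K\ge K_0$ and $(f,E)\in\F$, with probability at least $1-Cn^{-2}$ and for all $j_0\le j\le J$:
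\begin{enumerate}
\item[(i)] $\widehat\Qs_j\subset\Qs_j$, and $\widehat\Qs_j$ contains every cube of generation $j$ that meets $E$;
\item[(ii)] $\#\{Q\in\Qs_j:\norm{\widehat\Delta^{(i)}_Q-\Delta_Q}_Q>\tau_{j,i}\}<2^{jd-i}$ for all $0\le i\le jd$.
\end{enumerate}
\end{proposition}

The second result is an oracle inequality for the rule \eqref{eq:rule}.

\begin{lemma}\label{lem:count}
Suppose that (i) and (ii) above hold. Suppose also that $(2^{-jd}\sum_{Q\in\Qs_j}\norm{\Delta_Q}_Q^r)^{1/r}\le L$, where $0<L\le\infty$. Put $\lambda_i=\min\{3\tau_{j,i},2^{i/r}L\}$ and $e_Q=\norm{\widetilde\Delta_Q-\Delta_Q}_Q$. Then
\[
\max_{Q\in\widehat\Qs_j}e_Q\le4\lambda_{jd},\qquad
\Bigl(2^{-jd}\sum_{Q\in\widehat\Qs_j}e_Q^p\Bigr)^{1/p}\le48\sum_{i=0}^{jd}2^{-i/p}\lambda_i\quad(1\le p<\infty).
\]
\end{lemma}

\subsection{The main results}

Define four rates:
\begin{align*}
\rho_1&=n^{-\frac{s-\mu}{2s+d}}&&\text{(regular)},\\
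\rho_2&=\Bigl(\frac{\log n}{n}\Bigr)^{\frac{\sigma-\mu+d/p}{2\sigma+d}}&&\text{(sparse)},\\
\rho_3&=\Bigl(\frac1{n^2}\Bigr)^{\frac{\alpha(s-\mu)}{(2\alpha+d)s+\alpha d}}&&\text{(porous regular)},\\
\rho_4&=\Bigl(\frac{\log n}{n^2}\Bigr)^{\frac{\alpha(\sigma-\mu+d/p)}{(2\alpha+d)\sigma+\alpha d+d^2}}&&\text{(porous sparse)}.
\end{align*}
Define also
\[
w_1=\frac{2\mu+d}{r(2s+d)},\qquad w_2=\frac{d(s-\mu)+((2\alpha+d)\mu+\alpha d)/r}{(2\alpha+d)s+\alpha d}.
\]
Identity \eqref{eq:identity} below shows that $\rho_1$ dominates $\rho_2$ exactly when $1/p>w_1$, and that $\rho_3$ dominates $\rho_4$ exactly when $1/p>w_2$.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $d,\ell,\alpha,A,\kappa,M$, and let $K\ge K_0$. For all $1\le p,r\le\infty$, $R>0$, $s<\ell+1$ and $m$ satisfying \eqref{eq:smooth}, the estimator \eqref{eq:est} satisfies
\[
\sup_{(f,E)\in\F}\Ex\norm{\widehat f^{(m)}-D^mf}_{L^p(E)}\lesssim\rho_1+L_1\rho_2+\rho_3+L_2\rho_4 .
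\]
Here $L_k=\log n$ if $p<\infty$ and $1/p=w_k$, and $L_k=1$ otherwise.
\end{theorem}

The estimator does not depend on $s,r,R$ or $p$, and a single piecewise polynomial serves for all $m$.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $1\le p,r\le\infty$, $R>0$, and $s,m$ satisfying \eqref{eq:smooth},
\[
\mathcal R_{p,n}(\F)\gtrsim\rho_1+\rho_2+\rho_3+\rho_4 .
\]
The bound remains true if $\Td\setminus E$ is restricted to be a finite, possibly empty, union of disjoint congruent cubes.
\end{theorem}

Hence $\mathcal R_{p,n}(\F)\approx\max_k\rho_k$ for $p=\infty$ and whenever $1/p\notin\{w_1,w_2\}$. The rates $\rho_1$ and $\rho_2$ are the classical ones, and $\rho_3$ and $\rho_4$ are new. In the porous regular zone, the hardest masks scatter holes over the whole torus. In the porous sparse zone, they concentrate all their boundary in one small cube. Letting $\alpha\to0$ shows that no polynomial rate is possible under \eqref{eq:M1} alone.

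\begin{remark}\rm
The new terms are due to ignorance of $E$. If $E$ is known, let $P_Q$ be the projection of $f$ in $L^2(E\cap Q^*)$. Estimate it by the polynomial $\widehat P$ with $\int_{E\cap Q^*}\widehat PP=\nu^{-1}\sum_{X\in\Pi\cap Q^*}P(X)$ for all $P$. This estimator is unbiased, and only an error of the type $Z_1$ in \eqref{eq:Z} remains. The proof of Theorem \ref{thm:upper} then applies with $t_{j,i}$ reduced to its first entry, and gives $\rho_1+L_1\rho_2$.
\end{remark}

The last theorem shows that the dependence of the estimator on $\alpha$ cannot be removed.

\begin{theorem}[No joint adaptation]\label{thm:adapt}
Let $s_1>s_2>\mu\ge1$, $0<\alpha_1\le1/2$ and $0<\alpha_2\le1$. Put $\F_k=\F(s_k,\infty,R,\alpha_k)$. Then
\[
\mathcal R_{1,n}(\F_1\cup\F_2)\gtrsim n^{-\frac{2\alpha_1(s_2-\mu)}{(2\alpha_1+d)s_2}} .
\]
If $\alpha_1$ is small enough, this exceeds both $\mathcal R_{1,n}(\F_1)$ and $\mathcal R_{1,n}(\F_2)$ by a positive power of $n$.
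\end{theorem}

\section{Some examples}\label{sec:ex}

Comparing the four exponents for H\"older densities and masks of bounded perimeter gives the following picture.

\begin{corollary}\label{cor}
Let $r=\infty$, $\alpha=1$ and $s>\max\{\mu,1\}$.
\begin{enumerate}
\item[(i)] If $d=1$, then $\mathcal R_{p,n}(\F)\approx\rho_1+\rho_2$ for every $p$, as without a mask.
\item[(ii)] If $d=2$, put $p_*=4(s+1)/(s-\mu)$, so that $p_*>4$. Then
\[
\mathcal R_{p,n}(\F)\approx n^{-\frac{s-\mu}{2s+2}}\quad(p<p_*),\qquad
\mathcal R_{p,n}(\F)\approx\Bigl(\frac{\log n}{n^2}\Bigr)^{\frac{s-\mu+2/p}{4s+6}}\quad(p>p_*).
\]
\item[(iii)] If $d\ge3$ and $p\le1+2/d$, then
\[
\mathcal R_{p,n}(\F)\approx n^{-\frac{s-\mu}{2s+d}}\quad\Bigl(s\le\frac d{d-2}\Bigr),\qquad
\mathcal R_{p,n}(\F)\approx n^{-\frac{2(s-\mu)}{(d+2)s+d}}\quad\Bigl(s\ge\frac d{d-2}\Bigr).
\]
\end{enumerate}
\end{corollary}

In case (iii) the exponent stays below $2/(d+2)$, however smooth $f$ is. On the other hand, for $\mu=0$ and $s>d/(d-2)$ the risk is $o(n^{-1/d})$. A support with Lipschitz boundary cannot be estimated in measure faster than $n^{-1/d}$ \citep{KT}. So the density is recovered on $E$ more accurately than $E$ itself can be.

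Table \ref{tab} lists some exponents for the gradient. They are computed from the theorems, and no simulations are involved.

\begin{table}[h]\centering
\begin{tabular}{|l||c|c|c|c|}\hline
&$d=1$&$d=2$&$d=3$&$d=4$\\\hline
no mask&$1/3$&$3/10$&$3/11$&$1/4$\\
unknown mask, $p=1$&$1/3$&$3/10$&$6/23$&$3/14$\\
unknown mask, $p=\infty$&$1/3$&$3/11$&$3/16$&$3/22$\\\hline
\end{tabular}
\caption{Exponent of $1/n$ in the minimax risk, for $\mu=1$, $s=4$, $r=\infty$, $\alpha=1$.}\label{tab}
\end{table}

\section{Proofs}\label{sec:proof}

\subsection{Auxiliary results on local polynomials and thresholding}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
(i) If $x\in Q\cap E$, then $B(x,2^{-j})\subset Q^*$, and \eqref{eq:M1} gives the first claim. If $Q$ is heavy, then $|E\cap Q^*|\ge\kappa|Q|/(4M^2)$. The Remez inequality of \cite{BG} states that $\norm{P}_Q\le C(d,\ell,\epsilon)\sup_F|P|$ whenever $F\subset Q^*$ and $|F|\ge\epsilon|Q^*|$. Apply it to the part of $E\cap Q^*$ where $P^2$ is at most twice its average over $E\cap Q^*$. This part has at least half the measure of $E\cap Q^*$, and we obtain $\int_{Q^*}P^2g\ge c|Q|\norm{P}_Q^2$.

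Projections are contractions, so $\int_{Q^*}(P_Q-P)^2g\le\int_{Q^*}(f-P)^2g$ for every polynomial $P$. Hence
\begin{equation}\label{eq:quasi}
\norm{P_Q-P}_Q\le C\sup\nolimits_{Q^*}|f-P| .
\end{equation}
The choice $P=0$ bounds $\norm{P_Q}_Q$.

(ii) Let $o_Q(u)=\inf_P\sup_{Q^*}|u-P|$. By \eqref{eq:quasi}, $\norm{\Delta_Q}_Q\lesssim o_{Q'}(f)$. It is therefore enough to bound $O_j(f)$, where $O_j(u)=(\sum_Q|Q|\,o_Q(u)^r)^{1/r}$ and the sum runs over generation $j$.

A trigonometric polynomial $u$ of degree $\lesssim2^k$ satisfies the Plancherel--P\'olya inequality
\[
\Bigl(\sum_Q|Q|\sup\nolimits_{Q^*}|u|^r\Bigr)^{1/r}\lesssim2^{(k-j)_+d/r}\norm{u}_{L^r}.
\]
Indeed, for $k\le j$ this follows by writing $u$ as its own convolution with a kernel localized at scale $2^{-k}$. For $k>j$, split the cubes into cubes of generation $k$ and use the previous case.

For $k\le j$, Taylor's formula and Bernstein's inequality for derivatives now give $O_j(f_k)\lesssim2^{(k-j)(\ell+1)}2^{-ks}$. For $k>j$, taking $P=0$ gives $O_j(f_k)\lesssim2^{(k-j)d/r}2^{-ks}$. Since $d/r<s<\ell+1$, summing over $k$ yields $O_j(f)\lesssim2^{-js}$.

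(iii) By (i), $Q_j(x)\in\Qs_j$ for all $j\ge j_0$. The partial sums of the series are $D^mP_{Q_j(x)}(x)$. Take for $P$ in \eqref{eq:quasi} the Taylor polynomial of $f$ at $x$ of degree $\mu$. With \eqref{eq:markov} we get $|D^mP_{Q_j(x)}(x)-D^mf(x)|\lesssim2^{j\mu}o(2^{-j\mu})\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We drop the index $j$ and the subscripts of the norms. All counts are taken in $\widehat\Qs_j$.

Suppose that $\norm{\widehat\Delta_Q^{(i')}-\Delta_Q}\le\tau_{i'}$ for all $i'\ge i$. As $\tau_i$ increases with $i$, the index selected for $Q$ is then at most $i$. Hence $\norm{u_Q-\Delta_Q}\le2\tau_i+\tau_i$. By Proposition \ref{prop:good}(ii), the supposition fails for fewer than $2^{jd+1-i}$ cubes, and for none if $i=jd$. Therefore
\begin{equation}\label{eq:V}
\#\{Q:\norm{u_Q-\Delta_Q}>x\}\le V(x)\qquad\text{for all }x>0 .
\end{equation}

Let $U(x)=\#\{Q:\norm{\Delta_Q}>x\}$ and fix $x>0$. Consider first the kept cubes with $\norm{u_Q}>x$, if there are any. Let $x_*>x$ be their smallest norm, and let $k=\#\{Q:\norm{u_Q}\ge x_*\}$. By \eqref{eq:rule}, $k>2V(x_*/2)$. By \eqref{eq:V}, more than half of these $k$ cubes have $\norm{\Delta_Q}\ge x_*/2$. Thus
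\[
\#\{Q:\norm{\widetilde\Delta_Q}>x\}\le k\le2U(x/2).
\]
Consider next the discarded cubes with $\norm{u_Q}>x$. The rule \eqref{eq:rule} fails for the one of smallest norm, so
\[
\#\{Q:\norm{\widetilde\Delta_Q-u_Q}>x\}\le2V(x/2).
\]
Using the triangle inequality once through $0$ and once through $u_Q$, we conclude that
\[
\#\{Q:e_Q>2x\}\le3\min\{U(x/2),V(x/2)\}.
\]

By Markov's inequality, $U(2^{i/r}L)<2^{jd-i}$. Hence $\#\{Q:e_Q>4\lambda_i\}\le6\cdot2^{jd-i}$, and this count is zero for $i=jd$. This is the first claim. The second follows from Minkowski's inequality applied to
$e_Q\le4\lambda_0+\sum_{i=1}^{jd}4\lambda_i\one\{e_Q>4\lambda_{i-1}\}$.
\end{proof}

\subsection{Auxiliary probabilistic results}

We use Bernstein's inequality for a Poisson process of intensity $\nu g$ \citep{RB}: if $|\phi|\le B$, then
\begin{equation}\label{eq:bern}
\Pr\Bigl(\Bigl|\sum_{X\in\Pi}\phi(X)-\nu\int\phi g\Bigr|>y\Bigr)\le2\exp\Bigl(-\frac{y^2}{2\nu\int\phi^2g+2By/3}\Bigr).
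\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:good}]
Constants in this proof depend only on $d,\ell,\alpha,A,\kappa,M$. Let $\varphi$ be the vector of monomials in the rescaled coordinates of $Q^*$, with entries bounded by $1$. Put
\[
\widehat G_Q=\frac1{\nu|Q|}\sum_{X\in\Pi\cap Q^*}\varphi(X)\varphi(X)^\top .
\]

\emph{Step 1: a global event.} There are $O(n)$ cubes of generation at most $J$, and each has $\nu|Q|\gtrsim n^{2/(d+2)}$. By \eqref{eq:bern} and Lemma \ref{lem:approx}(i), the following holds with probability $1-O(n^{-2})$. Cubes meeting $E$ are occupied, occupied cubes are heavy, and the least eigenvalue of $\widehat G_Q$ is at least $c$ for each heavy cube. This proves (i).

If $t_{j,i}>1$, then (ii) holds as soon as $K\ge\sup_Q\norm{\Delta_Q}_Q$, which is bounded by Lemma \ref{lem:approx}(i). So fix $j,i$ with $t=t_{j,i}\le1$, and let $\delta=\delta_{j,i}$. Let $Q$ be a heavy cube of generation $j$ or $j-1$. Since $\delta\le n^{-1/d}\le2^{-J}$, the cube $Q^*$ is a union of dyadic cells $I$ of side $\delta$. Put $N_I=\#(\Pi\cap I)$ and
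\[
\mathcal G_Q=\Bigl\{\max_{I\subset Q^*}N_I\le C_1/t,\quad\sum_{I\subset Q^*}N_I^2\le C_1\nu|Q|\Bigr\}.
\]
We claim that, for $C_1$ large, all these events hold together, over all $j$, $i$ and $Q$, with probability $1-O(n^{-2})$.

By \eqref{eq:delta}, there are $O(n^2)$ cells, and each $N_I$ is Poisson with mean at most $M\nu\delta^d\le M$. So all $N_I$ are at most $\log n$, except with probability smaller than any power of $n$. This gives the first condition if $t\le1/\log n$. If $t>1/\log n$, then $\Ex N_I\lesssim n^{-2/(d+2)}\log^3n$, and we use $\Pr(N_I\ge k)\le(\Ex N_I)^k$ with $k$ a large constant.

For the second condition, the variables $\min\{N_I,\log n\}^2$ are independent and bounded by $\log^2n$. Their means and their variances sum to $O(\nu|Q|)$. The classical Bernstein inequality gives a failure probability at most $\exp(-c\nu|Q|/\log^2n)$. This proves the claim. Let $\Omega$ be the intersection of all the events of this step.

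\emph{Step 2: the error of one regression.} Let $g_\delta(x)$ be the average of $g$ over $I_\delta(x)$. The coefficient vector of $\widehat P_{Q,\delta}-P_Q$ is $\widehat G_Q^{-1}(\beta_Q+Z_1+Z_2)$, where
\begin{equation}\label{eq:Z}
\begin{gathered}
\beta_Q=\frac1{|Q|}\int_{Q^*}\varphi\,(g_\delta-P_Q)\,g,\qquad
Z_1=\frac1{\nu|Q|}\sum_{X\in\Pi\cap Q^*}\varphi(X)(g_\delta-P_Q)(X)-\beta_Q,\\
Z_2=\frac1{\nu|Q|}\sum_{X\in\Pi\cap Q^*}\varphi(X)(\widehat g_\delta-g_\delta)(X).
\end{gathered}
\end{equation}
Thus, on $\Omega$ and for a small constant $c_0$, the inequality $\norm{\widehat P_{Q,\delta}-P_Q}_Q>Kt/2$ implies that either $|\beta_Q|>c_0Kt$ or the event
\[
\mathcal B_Q=\mathcal G_Q\cap\{|Z_1|+|Z_2|>c_0Kt\}
\]
occurs.

\emph{Step 3: the effect of the mask.} The normal equations for $P_Q$ and the identity $fg=g^2$ give
\[
\beta_Q=\frac1{|Q|}\int_{Q^*}\varphi\,(g_\delta-g)\,g .
\]
By \eqref{eq:M2} and the Lipschitz bound on $f$,
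\[
\norm{g_\delta-g}_{L^1}\le2^d\sup_{\norm y\le\delta}\norm{g(\cdot+y)-g}_{L^1}\le2^dM(A+1)\delta^\alpha .
\]
The cubes $Q^*$ have bounded overlap, so \eqref{eq:delta} yields $\sum_Q|Q||\beta_Q|\lesssim2^{-i}t$. The number of $Q\in\Qs_j$ with $|\beta_Q|>c_0Kt$, or with $j>j_0$ and $|\beta_{Q'}|>c_0Kt$, is therefore at most $CK^{-1}2^{jd-i}$. For large $K$ this is less than $2^{jd-i-1}$.

\emph{Step 4: the effect of the noise.} Apply \eqref{eq:bern} to each coordinate of $Z_1$. Both $B$ and the variance are $O(1/(\nu|Q|))$. As $t\le1\le K$, the exponent at $y=c_0Kt/2$ is $\gtrsim Kt^2\nu|Q|\gtrsim K(i+1)$.

Put $\Gamma=\nu^2|Q|\delta^d$. Given $\Pi$, the vector $Z_2$ is the centred sum over $\Pi'\cap Q^*$ of
\[
\phi(y)=\Gamma^{-1}\sum_{X\in\Pi\cap I_\delta(y)}\varphi(X).
\]
On $\mathcal G_Q$, each coordinate of $\phi$ is bounded by $C_1/(t\Gamma)$. The variance of its sum is at most $M\nu\delta^d\Gamma^{-2}\sum_IN_I^2\le MC_1/\Gamma$. The exponent in \eqref{eq:bern} is thus $\gtrsim Kt^2\Gamma\gtrsim K(i+1)$, by \eqref{eq:delta}. Consequently
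\[
\Pr(\mathcal B_Q)\le Ce^{-cK(i+1)} .
\]

The event $\mathcal B_Q\cup\mathcal B_{Q'}$, read as $\mathcal B_Q$ when $j=j_0$, depends only on the points in $(Q')^*$. Sort the cubes of generation $j$ into $8^d$ classes by their coordinates modulo $8$. Within a class these events are independent. If at least $2^{jd-i-1}$ of them occur, then at least $k=\lceil8^{-d}2^{jd-i-1}\rceil$ occur in one class. For large $K$, the probability of this is at most
\[
8^d\Bigl(\frac{e2^{jd}}k\,Ce^{-cK(i+1)}\Bigr)^k\le8^de^{-cK(i+1)k/2}.
\]
Now $(i+1)2^{jd-i}\ge jd+1\gtrsim\log n$, because $j\ge j_0$. So the last bound is $O(n^{-3})$ for large $K$. A union bound over the $O(\log^2n)$ pairs $(j,i)$, together with Step 3, proves (ii).
\end{proof}

We now prepare the lower bounds. Fix a smooth $\psi$ supported in $[1/4,3/4]^d$, with $0\le\psi\le1$ and $\psi\not\equiv0$. Then $D^m\psi\not\equiv0$. Choose $c_\psi>0$ and $0<\epsilon<1/8$ so that $|D^m\psi|\ge2c_\psi$ on a set of measure larger than $2\epsilon$. Fix an integer $\Lambda\ge12$ with $(2/\Lambda)^d\le\epsilon/2$.

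Let $h$ and $\delta$ be powers of $2$ and let $\theta>0$. All three depend on $n$, and we assume that $h$, $\delta/h$ and $\theta/h$ tend to zero. For a dyadic cube $Q=x_Q+[0,h)^d$, put $\psi_Q(x)=\psi((x-x_Q)/h)$.

Take a Poisson process $\Xi_Q$ with intensity $\theta(2\delta)^{-d}\psi_Q$. Keep those points that have no other point within distance $\Lambda\delta$, as in the hard-core model of \cite{Ma}. Let $H_Q$ be the union of the open cubes $B(z,\delta)$ around the kept points. These \emph{holes} are disjoint, and $|H_Q|\le(2/\Lambda)^d|Q|\le\epsilon|Q|/2$. By the Mecke formula \citep{LP},
\[
q_Q(x):=\Pr(x\in H_Q)=\frac\theta{(2\delta)^d}\int_{B(x,\delta)}\psi_Q(z)\exp\Bigl(-\frac\theta{(2\delta)^d}\int_{B(z,\Lambda\delta)}\psi_Q\Bigr)dz .
\]
Thus $0\le q_Q\le\theta$. The function $\theta^{-1}q_Q(x_Q+h\,\cdot)$ is supported in $[1/8,7/8]^d$ and converges to $\psi$ in every $C^k$. In particular, the mean effect of the holes is exactly that of a smooth bump.

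We give each cube of side $h$ one of five types. The type specifies a perturbation $v_Q$ and whether $H_Q$ is removed.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|}\hline
type&plain&raised&camouflaged&dented&perforated\\\hline
$v_Q$&$0$&$\theta\psi_Q$&$q_Q/(1-q_Q)$&$-q_Q$&$0$\\
$H_Q$ removed&no&no&yes&no&yes\\\hline
\end{tabular}
\end{center}
The processes $\Xi_Q$ are independent. Let $E$ be the torus minus the removed holes, and put
\[
\tilde f=1+\sum_Qv_Q,\qquad Z=\int_E\tilde f,\qquad f=\tilde f/Z .
\]
For large $n$ we have $7/8\le Z\le9/8$ and $1/2\le f\le2$.

\begin{lemma}\label{lem:adm}
Suppose that the cubes that are not plain have total volume at most $\omega$. There is $c>0$ with the following property. If $\theta\omega^{1/r}\le ch^s$ and, when holes are removed, $\theta\omega\le c\delta^\alpha$, then $(f,E)\in\F$ with probability at least $31/32$.
\end{lemma}

\begin{proof}
By \eqref{eq:interp}, $|f|_{s,r}\lesssim\theta\omega^{1/r}h^{-s}$. The Lipschitz constant of $f$ is $O(\theta/h)$.

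To check \eqref{eq:M1}, let $x\in E$. If $t\le(\Lambda/2-1)\delta$, then $B(x,t)$ meets at most one hole. That hole lies on one side of a coordinate hyperplane through $x$, so half of the ball is in $E$. For larger $t$, consider the holes $B(z,\delta)$ that meet $B(x,t)$. The cubes $B(z,\Lambda\delta/2)$ are disjoint and lie in $B(x,3t)$. So the holes fill at most a fraction $(6/\Lambda)^d\le1/2$ of $B(x,t)$.

Finally, if there are $N$ holes, then
\[
|E\,\triangle\,(E+y)|\lesssim N\min\{\delta^d,\delta^{d-1}\norm y\}\le N\delta^{d-\alpha}\norm y^\alpha .
\]
Since $\Ex N\le\theta\omega(2\delta)^{-d}$, Markov's inequality gives \eqref{eq:M2} with the stated probability.
\end{proof}

In the lower bounds we observe a Poisson process with intensity $2n\tilde f\one_E$. With probability at least $1-e^{-cn}$ it has $n$ points or more, and $n$ of them chosen at random form a sample from $f\one_E$. Given the types, its restrictions to different cubes are independent. We write $\mathbf P_{\rm type}$ for the law of the restriction to one cube, averaged over the holes.

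\begin{lemma}\label{lem:chi}
We have $1+\chi^2(\mathbf P_{\rm raised},\mathbf P_{\rm plain})\le\exp(2n\theta^2h^d)$. If $n\delta^d\le C_0$, then there is $C=C(d,\Lambda,C_0)$ such that
\[
1+\chi^2(\mathbf P_{\rm camouflaged},\mathbf P_{\rm plain})\quad\text{and}\quad1+\chi^2(\mathbf P_{\rm perforated},\mathbf P_{\rm dented})
\]
are both at most $\exp(Cn^2\theta^2\delta^dh^d)$.
\end{lemma}

\begin{proof}
Consider Poisson processes with intensities $\lambda_0>0$, $\lambda_1$ and $\lambda_2$. The likelihood ratios of the last two with respect to the first have inner product $\exp\int(\lambda_1-\lambda_0)(\lambda_2-\lambda_0)/\lambda_0$. This gives the first claim.

In the other two cases the reference intensity is $2nW(1-q)$ and the random one is $2nW(1-\one_H)$. Here $q=q_Q$, $H=H_Q$, and $W=1/(1-q)$ or $W=1$, respectively. Let $H'$ be an independent copy of $H$, and split $Q$ into cells $I$ of side $\delta$. Then
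\[
1+\chi^2=\Ex\exp\Bigl(2n\sum_IY_I\Bigr),\qquad Y_I=\int_I\frac W{1-q}(\one_H-q)(\one_{H'}-q).
\]
We have $\Ex Y_I=0$ and $|Y_I|\le4\delta^d$. The Cauchy--Schwarz inequality and the independence of $H$ and $H'$ give
\[
\Ex Y_I^2\le16\,\delta^d\int_Iq^2\le16\,\theta^2\delta^{2d}.
\]

The variable $Y_I$ depends only on the two underlying processes within distance $(\Lambda+1)\delta$ of $I$. The cells therefore split into $k=(2\Lambda+4)^d$ classes of independent variables. Since $|2knY_I|\le8kC_0$, we have $\Ex e^{2knY_I}\le1+Cn^2\theta^2\delta^{2d}$. H\"older's inequality over the classes completes the proof, as there are $(h/\delta)^d$ cells.
\end{proof}

It remains to turn an estimator $T$ into a test that uses neither $E$ nor $Z$. Put $\zeta=c_\psi\theta h^{-\mu}/8$. Call $Q$ \emph{flat} if $|\{x\in Q:|T(x)-z|>\zeta\}|\le\epsilon|Q|$ for some rational $z$. Say that $Q$ is \emph{misread} if it is flat and $v_Q\not\equiv0$, or if it is not flat and $v_Q\equiv0$.

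\begin{lemma}\label{lem:test}
If $k\ge1$ cubes are misread, then $\norm{T-D^mf}_{L^p(E)}\gtrsim\theta h^{-\mu}(kh^d)^{1/p}$.
\end{lemma}

\begin{proof}
It suffices to show that a misread cube satisfies
\[
|\{x\in Q\cap E:|T-D^mf|>\zeta/2\}|>\epsilon|Q|/2 .
\]
Suppose not. Then $|T-D^mf|\le\zeta/2$ on $Q$ outside a set of measure $\epsilon|Q|$. If $v_Q\equiv0$, then $D^mf$ is constant on $Q$, so $Q$ is flat and is not misread.

If $v_Q\not\equiv0$ and $Q$ is flat, then $D^mf$ is within $3\zeta/2$ of a constant outside a set of measure $2\epsilon|Q|$. But $D^mf$ equals a constant $z_0$ off the support of $v_Q$, hence on at least a quarter of $Q$. It also differs from $z_0$ by at least $4\zeta$ on a set of measure larger than $2\epsilon|Q|$. This is a contradiction.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The function $D^mf$ is bounded uniformly over $\F$. So the truncation does not increase the error, and the exceptional events contribute $O(n^{-1})$ to the risk. We work on the event of Proposition \ref{prop:good}. We expand $D^mf$ by Lemma \ref{lem:approx}(iii), and bound each generation through \eqref{eq:markov}.

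\emph{The deterministic error.} By Lemma \ref{lem:approx}(ii), the generations $j>J$ contribute at most a constant times
\[
\sum_{j>J}2^{-j(s-\mu-d(1/r-1/p)_+)}\lesssim n^{-\frac{s-\mu-d(1/r-1/p)_+}{d+2}}\lesssim\rho_1+\rho_2,
\]
because $s\ge\sigma>1$.

\emph{The stochastic error.} For $j_0<j\le J$, apply Lemma \ref{lem:count} with $L\approx2^{-js}$. For $j=j_0$, apply it with $L=\infty$, and note that $t_{j_0,i}\le2^{-j_0(\ell+1)}\le2^{-j_0s+i/r}$. For $p<\infty$, these generations contribute at most a constant times
\[
\sum_{j\le J}\sum_{i=0}^{jd}2^{j\mu-i/p}\min\{t_{j,i},2^{-js+i/r}\}.
\]
Each of the two entries of \eqref{eq:t} has the form $2^{ia}((i+1)2^{jd}\eta)^{b}$, where now $b$ denotes a number and
\[
(a,b,\eta)=\Bigl(0,\frac12,\frac1n\Bigr)\qquad\text{or}\qquad(a,b,\eta)=\Bigl(\frac d{2\alpha+d},\frac\alpha{2\alpha+d},\frac1{n^2}\Bigr).
\]
It is therefore enough to bound $\sum_{i\ge0}S_i$ in both cases, where
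\[
S_i=2^{-i/p}\sum_{j\ge i/d}2^{j\mu}\min\bigl\{2^{ia}((i+1)2^{jd}\eta)^b,\ 2^{-js+i/r}\bigr\}.
\]
Put
\[
\gamma=\frac{b(s-\mu)}{s+db},\qquad w=\frac{a(s-\mu)+(\mu+db)/r}{s+db},\qquad h_*=(\eta\log n)^{\frac b{\sigma+d(a+b)}} .
\]
The triple $(\eta^\gamma,\,h_*^{\sigma-\mu+d/p},\,w)$ equals $(\rho_1,\rho_2,w_1)$ in the first case and $(\rho_3,\rho_4,w_2)$ in the second. A direct computation gives
\begin{equation}\label{eq:identity}
h_*^{\sigma-\mu+d/p}=(\eta\log n)^\gamma\,h_*^{-d(w-1/p)} .
\end{equation}

The summand of $S_i$ increases geometrically in $j$ until the two entries of the minimum cross, and decreases geometrically afterwards. Its value at the crossing gives a first bound. Summing the second entry from $j=i/d$ gives another:
\[
S_i\lesssim((i+1)\eta)^\gamma\,2^{i(w-1/p)},\qquad S_i\lesssim2^{-(i/d)(\sigma-\mu+d/p)} .
\]
Let $i_*=d\log_2(1/h_*)\approx\log n$. By the second bound, $\sum_{i>i_*}S_i\lesssim h_*^{\sigma-\mu+d/p}$. By the first bound and \eqref{eq:identity},
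\[
\sum_{i\le i_*}S_i\lesssim\begin{cases}\eta^\gamma&\text{if }1/p>w,\\ h_*^{\sigma-\mu+d/p}\log n&\text{if }1/p=w,\\ h_*^{\sigma-\mu+d/p}&\text{if }1/p<w.\end{cases}
\]
This proves the theorem for $p<\infty$.

For $p=\infty$, the first claim of Lemma \ref{lem:count} leaves only the terms with $i=jd$. Since $jd+1\lesssim\log n$, in each of the two cases they sum to at most a constant times
\[
\sum_j2^{j\mu}\min\bigl\{2^{jd(a+b)}(\eta\log n)^b,\ 2^{-j\sigma}\bigr\}\lesssim h_*^{\sigma-\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $T$ be any estimator. We apply it to $n$ points of the Poisson process, and set $T=0$ if there are fewer. Suppose that under some prior on the types the loss is at least $x$ with probability at least $1/8$, and that Lemma \ref{lem:adm} applies. Then the maximal risk of $T$ over $\F$ is at least $x/16$. We also recall that if $\chi^2\le1$, then any test between two equally likely hypotheses errs with probability at least $1/4$.

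Put
\begin{gather*}
h_1=n^{-\frac1{2s+d}},\qquad h_2=\Bigl(\frac{\log n}n\Bigr)^{\frac1{2\sigma+d}},\\
h_3=n^{-\frac{2\alpha}{(2\alpha+d)s+\alpha d}},\qquad h_4=\Bigl(\frac{\log n}{n^2}\Bigr)^{\frac\alpha{(2\alpha+d)\sigma+\alpha d+d^2}} .
\end{gather*}
Then $\rho_k=h_k^{s-\mu}$ for $k=1,3$, and $\rho_k=h_k^{\sigma-\mu+d/p}$ for $k=2,4$. Below, $c_1$ is a small constant which is chosen last.

\emph{The porous regular zone.} Assume that $h_3\ge h_1$, since otherwise $\rho_3\le\rho_1$. Take
\[
h\approx h_3,\qquad\theta=c_1h^s,\qquad\delta\approx h^{s/\alpha}.
\]
Let the cubes be plain or camouflaged, independently and with equal probability. Lemma \ref{lem:adm} applies with $\omega=1$. We have $n^2h^{2s+d}\delta^d\approx1$. Hence $n\delta^d\approx(nh^{2s+d})^{-1}\lesssim1$ and $n^2\theta^2\delta^dh^d\approx c_1^2$.

By Lemma \ref{lem:chi}, the $\chi^2$-divergence between the two types is at most $1$ for small $c_1$. The data outside a cube are independent of its type and of the data inside it. So each cube is misread with probability at least $1/4$. It follows that, with probability at least $1/8$, a fraction $1/8$ or more of the cubes are misread. By Lemma \ref{lem:test}, the loss is then $\gtrsim\theta h^{-\mu}\approx\rho_3$.

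\emph{The porous sparse zone.} Assume that $h_4\ge h_2$, since otherwise $\rho_4\le\rho_2$. Take
\[
h\approx h_4,\qquad\theta=c_1h^\sigma,\qquad\delta\approx h^{(\sigma+d)/\alpha}.
\]
Under the null hypothesis all cubes are plain. Under the alternative one cube, chosen uniformly, is camouflaged. Lemma \ref{lem:adm} applies with $\omega=h^d$. Now $n^2h^{2\sigma+d}\delta^d\approx\log n$. Hence $n\delta^d\approx\log n/(nh^{2\sigma+d})\lesssim1$ and $n^2\theta^2\delta^dh^d\approx c_1^2\log n$.

Under the null hypothesis the likelihood ratios of different cubes are independent with mean one. The $\chi^2$-divergence of the alternative from the null is thus at most $h^dn^{Cc_1^2}$, which tends to zero for small $c_1$. Consider the test that rejects when some cube is not flat. It errs with probability at least $1/4$, and whenever it errs some cube is misread. By Lemma \ref{lem:test}, the loss is then $\gtrsim\theta h^{-\mu+d/p}\approx\rho_4$.

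\emph{The regular and sparse zones.} Repeat the two arguments with raised cubes in place of camouflaged ones, so that $E=\Td$. Take $h\approx h_1$, $\theta=c_1h^s$ in the first, and $h\approx h_2$, $\theta=c_1h^\sigma$ in the second. Then $n\theta^2h^d$ is of order $c_1^2$ and $c_1^2\log n$, respectively. The first bound of Lemma \ref{lem:chi} yields $\rho_1$ and $\rho_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Take
\[
\delta\approx n^{-\frac2{2\alpha_1+d}},\qquad\theta=c_1\delta^{\alpha_1},\qquad h\approx\delta^{\alpha_1/s_2}.
\]
Then $n\delta^d\lesssim1$, because $2\alpha_1\le d$. Under the first hypothesis all cubes are perforated. Then $f$ is constant, and the proof of Lemma \ref{lem:adm} gives $(f,E)\in\F_1$ with probability at least $31/32$. Under the second hypothesis all cubes are dented. Then $E=\Td$ and $(f,E)\in\F_2$.

Multiplying the bound of Lemma \ref{lem:chi} over the $h^{-d}$ cubes, we get
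\[
1+\chi^2\le\exp(Cn^2\theta^2\delta^d)\le\exp(C'c_1^2)\le2
\]
for small $c_1$. Decide for the first hypothesis if more than half of the cubes are flat. This test errs with probability at least $1/4$, and then at least half of the cubes are misread. As in the previous proof, the maximal risk is $\gtrsim\theta h^{-\mu}\approx n^{-e_*}$, where
\[
e_*=\frac{2\alpha_1(s_2-\mu)}{(2\alpha_1+d)s_2}.
\]

For $p=1$ and $r=\infty$ we have $1/p>\max\{w_1,w_2\}$. Theorems \ref{thm:upper} and \ref{thm:lower} then give $\mathcal R_{1,n}(\F_k)\approx n^{-e_k}$, with
\[
e_k=\min\Bigl\{\frac{s_k-\mu}{2s_k+d},\ \frac{2\alpha_k(s_k-\mu)}{(2\alpha_k+d)s_k+\alpha_kd}\Bigr\}.
\]
As $\alpha_1\to0$, the exponent $e_2>0$ stays fixed, while
\[
e_*\sim\frac{2\alpha_1}d\Bigl(1-\frac\mu{s_2}\Bigr),\qquad e_1\sim\frac{2\alpha_1}d\Bigl(1-\frac\mu{s_1}\Bigr).
\]
Since $\mu\ge1$ and $s_1>s_2$, we have $e_*<\min\{e_1,e_2\}$ for small $\alpha_1$.
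\end{proof}

\end{document}
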